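\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand{\ep}{\varepsilon}
\newcommand{\hw}{\hat w}

\begin{document}

\title{A Short Proof and the Sharp Form of the\\ Outlier Bound for Maximum\\ Correntropy Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{maximum correntropy criterion} (MCC) is a popular tool for estimation from contaminated data. For a scalar \emph{errors-in-variables} (EIV) model, Chen, Xing, Zhao, Xu and Pr\'incipe bounded its estimation error independently of the size of the outliers. We prove their theorem, with the same hypotheses and the same constant, in two short steps that examine only the best-fitted inlier. A second short proof, which compares the maximal correntropy with a fraction of itself, gives a smaller constant. An explicit example shows that, for a given proportion of outliers, neither this constant nor the condition on the kernel bandwidth can be improved.
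\end{abstract}

\section{Introduction}
A single corrupted sample can move a least squares estimate arbitrarily far. \emph{Correntropy} \cite{liu} limits the damage by giving each sample a score between zero and one, and the \emph{maximum correntropy criterion} (MCC) selects the parameter with the largest total score. The result is a redescending M-estimator, a class with a well developed breakdown theory \cite{huber,yohai}.

Chen \emph{et al.} \cite[Theorem 1]{chen} (see also \cite{chenj}) obtained an explicit error bound $\xi$ for MCC in a scalar \emph{errors-in-variables} (EIV) model. The proof in \cite{chen} starts from the formula for $\xi$ and verifies that every parameter farther than $\xi$ from the true one has a lower score. Li \emph{et al.} \cite[Theorem 3]{li} follow the same steps for multi-kernel correntropy. Bako \cite{bako} treats vector parameters and more general kernels by a longer argument, which gives a larger constant in the scalar Gaussian case. The proof in \cite{chen} is the simplest earlier one that we know. Here we obtain $\xi$ directly from a single sample. We then give a different argument, nearly as short, that yields the best possible constant. Neither proof relies on a cited result.

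Section II sets up the estimator, and Section III contains the two proofs. Section IV compares the constants and establishes sharpness. Section V concludes.

\section{MCC ESTIMATION FOR THE SCALAR EIV MODEL}
An unknown parameter $w_0\in\mathbb R$ is observed through $N$ pairs
\begin{equation}
\tilde x_i=x_i+u_i,\qquad d_i=w_0x_i+v_i,
\end{equation}
where $x_i$ is a hidden input, and $u_i$ and $v_i$ are the input and output noises. No probabilistic assumption is needed. A candidate $w\in\mathbb R$ has residuals $e_i(w)=d_i-w\tilde x_i$. For a bandwidth $\sigma>0$, put
\begin{equation}
G(t)=\exp\Big(-\frac{t^2}{2\sigma^2}\Big),\qquad
S(w)=\sum_{i=1}^N G\big(e_i(w)\big).
\end{equation}
The kernel $G$ takes values in $(0,1]$ and decreases with $|t|$, and $S/N$ is the sample correntropy. An MCC estimate $\hw$ is any global maximizer of $S$.

\section{MAIN RESULTS}
Fix $\ep_u,\ep_v\ge0$. The samples in
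\[
I=\{i:\ |u_i|\le\ep_u,\ |v_i|\le\ep_v\}
\]
are called inliers, and the others outliers. Write
\[
M=|I|,\qquad r=\frac{N-M}{M},\qquad \ep=\ep_v+|w_0|\ep_u .
\]
Since $e_i(w_0)=v_i-w_0u_i$, we have
\begin{equation}\label{in}
|e_i(w_0)|\le\ep\qquad(i\in I).
\end{equation}
The assumptions are those of \cite{chen}.

\emph{Assumption 1}: $N/2<M<N$, that is, $0<r<1$.

\emph{Assumption 2}: For some $c>0$, every inlier has $|\tilde x_i|\ge c$.

\textbf{Remark 1}: A maximizer exists. The terms of $S$ with $\tilde x_i=0$ are constant, and the remaining terms, which include the inliers, add up to a positive continuous function vanishing at infinity. The results below hold for every maximizer.

\smallskip
\emph{Theorem 1} (Chen \emph{et al.} \cite{chen}): Suppose that
\begin{equation}\label{band}
\sigma>\frac{\ep}{\sqrt{2\log(1/r)}},\quad\text{or equivalently}\quad G(\ep)>r .
\end{equation}
Then $|\hw-w_0|\le\xi$, where
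\begin{equation}
\xi=\frac1c\Big(\ep+\sqrt{-2\sigma^2\log\big(G(\ep)-r\big)}\Big).
\end{equation}

\emph{Proof}: Let $j$ be an inlier with the smallest $|e_j(\hw)|$. Then
\begin{equation}\label{chain}
MG(\ep)\overset{(a)}{\le}S(w_0)\le S(\hw)\overset{(b)}{\le}MG\big(e_j(\hw)\big)+N-M,
\end{equation}
where (a) is due to \eqref{in}, and (b) holds because no inlier scores more than $j$ and no outlier scores more than $1$. Hence $G(e_j(\hw))\ge G(\ep)-r>0$. As $\tilde x_j(\hw-w_0)=e_j(w_0)-e_j(\hw)$,
\begin{equation}\label{tri}
\begin{aligned}
c\,|\hw-w_0|&\le|e_j(w_0)|+|e_j(\hw)|\\
&\le\ep+\sqrt{-2\sigma^2\log\big(G(\ep)-r\big)}.\quad\blacksquare
\end{aligned}
\end{equation}

\textbf{Remark 2}: The proof in \cite{chen} is already elementary, and the one above keeps its basic estimates: the comparison with $w_0$, the bound $1$ on each outlier's score, and the triangle inequality. The saving comes from choosing $j$ first. One no longer has to know $\xi$ in advance, bound all inlier residuals from below at every distant $w$, substitute $\xi$ back into the kernel, or track strict inequalities, as in \cite[(7)--(9)]{chen}. Arguing directly from $S(w_0)\le S(\hw)$ also appears in \cite{bako}, and linking two fits through clean samples that both fit well is a classical device of high-breakdown regression \cite{rousseeuw}.

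\smallskip
The second proof compares $\hw$ with the nearest point of the interval $w_0\pm\ep/c$. It does not use Theorem 1, and it gives more.

\smallskip
\emph{Theorem 2}: Under \eqref{band}, $|\hw-w_0|\le\xi_*$, where
\begin{equation}
\xi_*=\frac1c\bigg(\ep+\sqrt{-2\sigma^2\log\Big(1-\frac{r}{G(\ep)}\Big)}\bigg).
\end{equation}
Moreover $\xi_*\le\xi$, with equality only if $\ep=0$.

\emph{Proof}: We may assume that $\delta=|\hw-w_0|-\ep/c$ is positive. Let $p$ be the endpoint of $[w_0-\ep/c,\,w_0+\ep/c]$ nearest to $\hw$, so that $|\hw-p|=\delta$. For $i\in I$, the affine function $e_i$ vanishes at $w_0+e_i(w_0)/\tilde x_i$, which lies in this interval. Therefore
\[
|e_i(\hw)|=|e_i(p)|+|\tilde x_i|\delta\ge|e_i(p)|+c\delta .
\]
Since $G(s+t)\le G(s)G(t)$ for $s,t\ge0$, this gives $G(e_i(\hw))\le G(c\delta)G(e_i(p))$. Sum over $I$, add at most $1$ for each outlier, and use $S(p)\le S(\hw)$ to obtain
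\begin{equation}\label{self}
S(\hw)\le G(c\delta)\,S(\hw)+N-M .
\end{equation}
Dividing by $S(\hw)\ge S(w_0)\ge MG(\ep)$ yields
\[
G(c\delta)\ge1-\frac{r}{G(\ep)}>0,
\]
which is the asserted bound. The comparison with $\xi$ follows from $G(\ep)-r=G(\ep)\big(1-r/G(\ep)\big)$, because $G(\ep)<1$ unless $\ep=0$. \hfill$\blacksquare$

\smallskip
Substitution in Theorem 2 improves the first corollary of \cite{chen} and recovers the second.

\emph{Corollary 1}: Let $\ep>0$ and $\sigma=\lambda\ep/\sqrt{2\log(1/r)}$ with $\lambda>1$, so that $G(\ep)=r^{1/\lambda^2}$. Then
\begin{equation}
|\hw-w_0|\le\frac{\ep}{c}\Bigg(1+\lambda\sqrt{\frac{\log\big(1-r^{1-1/\lambda^2}\big)}{\log r}}\Bigg).
\end{equation}

\emph{Corollary 2}: For $\ep=0$ and any $\sigma>0$,
\begin{equation}
|\hw-w_0|\le\frac{\sigma}{c}\sqrt{2\log\frac{M}{2M-N}} .
\end{equation}

\textbf{Remark 3}: The inlier part of $S$ is a sum of Gaussian bumps centered in the interval $w_0\pm\ep/c$. It is well known that the modes of such a sum lie in the convex hull of the centers; see, e.g., \cite{modes}. Inequality \eqref{self} is a quantitative form of this fact that tolerates a bounded perturbation. We have not found the constant $\xi_*$ in earlier work.

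\section{ILLUSTRATIVE EXAMPLES}
The proofs above do not depend on this section, which measures the quality of the constants.

\subsection{EXAMPLE 1}
The two bounds are related by
\begin{equation}
(c\xi-\ep)^2=(c\xi_*-\ep)^2+\ep^2 .
\end{equation}
For $\ep=\sigma=c=1$ and ten percent outliers ($r=1/9$), one finds $\xi\approx2.19$ and $\xi_*\approx1.64$. If $r\to0$ with the other parameters fixed, then $\xi\to2\ep/c$, whereas $\xi_*\to\ep/c$.

\subsection{EXAMPLE 2}
Fix $w_0,\ep_u,\ep_v,c,\sigma$ and a rational $r\in(0,1)$. Put $g=G(\ep)$, and take any $\tau>0$ such that
\begin{equation}\label{tau}
b:=g\,G(c\tau-\ep)+r>g .
\end{equation}
We construct data satisfying Assumptions 1 and 2, with this $r$, for which $\hw-w_0$ is arbitrarily close to $\tau$.

Choose $M$ such that $rM$ is an integer and $M(b-g)>2$. Let $N=M+rM$, $m=\lfloor gM\rfloor$ and $L>\max(1,\ep_v/\tau)$. The samples, with hidden inputs $x_i=\tilde x_i-u_i$, are:
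\begin{itemize}
\item $m$ inliers with $\tilde x_i=c$;
\item $M-m$ inliers with $\tilde x_i=cL,cL^2,\dots,cL^{M-m}$;
\item $rM$ outliers with $\tilde x_i=L$, $u_i=0$ and $v_i=L\tau$.
\end{itemize}
Every inlier has $v_i=\ep_v$ and $u_i=-\operatorname{sgn}(w_0)\ep_u$, so that $e_i(w_0)=\ep$. Placing all outliers at one point of high leverage is standard in maximum bias theory \cite{martin}. For these data,
\begin{equation}\label{ex}
\begin{aligned}
S(w_0+t)={}&mG(\ep-ct)+\sum_{k=1}^{M-m}G(\ep-cL^kt)\\
&+rM\,G\big(L(\tau-t)\big).
\end{aligned}
\end{equation}
Evaluating at $t=\tau$ shows that, for every $L$,
\begin{equation}\label{low}
\max S\ge bM-1>gM+1 .
\end{equation}

Let $w_0+t_L$ be any maximizer, and suppose that $t_L\not\to\tau$ as $L\to\infty$. Take a sequence $L\to\infty$ along which $t_L$ stays away from $\tau$ and each $L^k|t_L|$, $0\le k\le M-m$, converges in $[0,\infty]$. At $t=t_L$ the last term of \eqref{ex} tends to $0$, and there are two cases.
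\begin{enumerate}
\item If $\lim|t_L|>0$, the middle sum tends to $0$. Thus $\limsup\max S\le m\le gM$.
\item If $t_L\to0$, the first term tends to $mg$. At most one $L^k|t_L|$ has a finite nonzero limit, and every other term of the middle sum tends to $g$ or to $0$. Thus $\limsup\max S\le gM+1$.
\end{enumerate}
Both cases contradict \eqref{low}, so $t_L\to\tau$.

If $g>r$, then \eqref{tau} holds for every $\tau\in(\ep/c,\xi_*)$. Hence $\xi_*$ is the least valid bound that depends only on $w_0,\ep_u,\ep_v,c,\sigma$ and $r$. If $g\le r$, then \eqref{tau} holds for every $\tau>0$, and no finite bound of this kind exists. Condition \eqref{band} is therefore necessary as well. Both conclusions allow the sample size to vary, and we do not claim optimality for a fixed $N$.

\section{CONCLUSION}
The error bound of Chen \emph{et al.} follows from one comparison of scores and one triangle inequality, applied to the best-fitted inlier. Comparing the estimate with the nearest point of the interval $w_0\pm\ep/c$ gives a second short proof and the optimal constant for a given proportion of outliers. The exact worst-case error for a fixed sample size, or for vector parameters, is not determined here.

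\end{document}
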